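\documentclass{article}
\usepackage[a4paper,centering,textwidth=135mm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.}}{\hspace*{\fill}$\blacksquare$\end{trivlist}}

\newcommand{\inc}{\mathbf{in}}
\newcommand{\exc}{\mathbf{out}}
\newcommand{\und}{\mathbf{und}}
\newcommand{\Att}{\mathit{Att}}
\newcommand{\eqinv}{\mbox{Eq$_{\rm inv}$}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Approximating Complete Labellings by Independent Probabilities. An Algebraic Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The usual way to solve the equations of an argumentation network is to keep all values in the unit interval and appeal to Brouwer's fixed point theorem. Another way is to allow arbitrary real values and add a high odd power to each equation. A real solution then exists by parity, and an inequality places it strictly inside the unit interval.

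We use the second way to give a short proof of the approximation theorem of Gabbay and Rodrigues: every complete labelling of a finite network is induced by independent probabilities that satisfy the attack equations up to any prescribed positive error. The proof is self-contained and uses no fixed point theorem and no auxiliary network. Passing to a limit gives the rest of their theorem, including exact solutions for preferred labellings.
\end{abstract}

\section{Introduction}

Our aim is to prove the approximation theorem of Gabbay and Rodrigues \cite[Theorem~4.5]{GR} from first principles. Besides linear algebra, we need only the fact that a real polynomial of odd degree has a real root. For the exact solutions we also take a convergent subsequence of a bounded sequence.

Let us first fix the setting. A network $\langle S,R\rangle$ consists of a finite non-empty set $S$ of arguments and an attack relation $R\subseteq S\times S$.\footnote{Finiteness is also assumed in the proof in \cite[Remark~4.4]{GR}.} Self-attacks are allowed. We write $\Att(x)=\{y\mid (y,x)\in R\}$.

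\begin{definition}
A labelling $\lambda:S\to\{\inc,\exc,\und\}$ is \emph{complete} (a legitimate Caminada labelling) if for all $x\in S$
\begin{enumerate}
\item $\lambda(x)=\inc$ if and only if every attacker of $x$ is $\exc$;
\item $\lambda(x)=\exc$ if and only if some attacker of $x$ is $\inc$.
\end{enumerate}
A complete labelling is \emph{preferred} if no other complete labelling keeps all of its $\inc$ and $\exc$ labels.

A function $f:S\to[0,1]$ induces the labelling $\lambda(f)$ in which $x$ is $\inc$ if $f(x)=1$, $\exc$ if $f(x)=0$, and $\und$ otherwise.
\end{definition}

In \cite{GR}, the arguments are read as propositional atoms. A probability $P$ on the classical models respects the attack relation if, for every $x\in S$,
\[
P(x)=P\Big(\bigwedge_{y\in\Att(x)}\neg y\Big). \tag{E1}
\]
A \emph{semantic} (Method 2) probability may correlate the atoms. A \emph{syntactic} (Method 1) probability $P_f$ makes them independent, with $P_f(x)=f(x)$. For $P_f$, equation (E1) becomes the equation \eqinv\ of \cite{G}:
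\[
f(x)=\pi_f(x),\qquad\text{where}\quad \pi_f(x)=\prod_{y\in\Att(x)}(1-f(y)). \tag{E2}
\]
An empty product is $1$. We call $|f(x)-\pi_f(x)|$ the \emph{error} of $f$ at $x$. It is the distance between the two sides of (E1) for $P_f$.

\begin{example}\label{ex}
This example is from \cite[Remark~2.4]{GR}. Let $a$ and $b$ attack each other, and let $a$ attack itself. The labelling $a=b=\und$ is complete. The equations $a=(1-a)(1-b)$ and $b=1-a$ force $a=0$, so no solution induces this labelling. However, for $0<\delta<1$, the values $a=\delta$, $b=1-\delta$ induce it with errors $\delta^2$ and $0$.
\end{example}

The approximation theorem says that arbitrarily small errors are possible for every complete labelling. Section~2 proves a classical fact of algebra, and Section~3 derives the theorem from it. Section~4 discusses earlier work and is not needed for the proof.

\section{The algebraic step (equations of odd degree)}

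The following lemma is a special case of the real B\'ezout theorem \cite{Be,La}. This case has a short direct proof, whose second half adapts Derksen's argument for commuting matrices \cite{De}.

\begin{lemma}\label{odd}
Let $N$ be an odd positive integer. Let $g_1,\ldots,g_n\in\RR[t]=\RR[t_1,\ldots,t_n]$ have the form
\[
g_i=t_i^N+(\text{terms of total degree less than }N).
\]
Then $g_1,\ldots,g_n$ have a common zero in $\RR^n$.
\end{lemma}

\begin{proof}
Consider the products $\prod_i t_i^{a_i}g_i^{b_i}$ with $0\le a_i<N$ and $b_i\ge0$. Each equals the monomial $\prod_i t_i^{a_i+Nb_i}$ plus terms of lower total degree, and each monomial arises in this way exactly once. So these products form a basis of $\RR[t]$. Multiplying by $g_i$ just raises $b_i$ by one, so the ideal $(g_1,\ldots,g_n)$ is spanned by the products with some $b_i>0$. Its codimension is therefore $N^n$, which is odd.

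Among the ideals of odd codimension containing all the $g_i$, take one, $J$, of least codimension, and let $A=\RR[t]/J$. By minimality, the only ideal of $A$ of even dimension is zero.

Since $\dim A$ is odd, multiplication by $t_i$ on $A$ has a real eigenvalue $s_i$. The kernel and the image of multiplication by $t_i-s_i$ are ideals of $A$ whose dimensions add up to $\dim A$. One of them has even dimension and so is zero. It is not the kernel, so $t_i=s_i$ in $A$. This holds for every $i$, so each real number $g_j(s_1,\ldots,s_n)$ is zero in $A$. As $A\neq0$, it is zero in $\RR$.
\end{proof}

\section{Approximating a labelling by syntactic probability}

Given a labelling $\lambda$, let $U$ be its set of undecided nodes. The values of $f$ outside $U$ are dictated by $\lambda$. On $U$ we write $f(x)=(1+t_x)/2$, so that being undecided means $|t_x|<1$. A high odd power of $t_x$, suitably scaled, is small in this range and grows quickly outside it. We add such a power to each equation.

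The constant $c$ in the next lemma can be taken to be $1$ on a first reading.

\begin{lemma}\label{key}
Let $\lambda$ be any labelling of a finite network, let $c\in[0,1]$ and let $k$ be a positive integer. Then there is an $f:S\to[0,1]$ with $\lambda(f)=\lambda$ and
\[
|f(x)-c\,\pi_f(x)|<\frac1{2k}\qquad\text{for all }x\in U.
\]
\end{lemma}

\begin{proof}
Put $f=1$ on the $\inc$ nodes and $f=0$ on the $\exc$ nodes. We may assume that $n=|U|\ge1$. Let $N=2kn+1$, put $f(x)=(1+t_x)/2$ for $x\in U$, and consider the equations
\[
t_x+\frac{t_x^N}{k}=2c\,\pi_f(x)-1\qquad(x\in U) \tag{E3}
\]
in the real unknowns $t_x$, with $\pi_f$ given by the product in (E2). The right-hand sides have degree at most $n<N$. After multiplying by $k$, Lemma~\ref{odd} gives a real solution. Let $r=\max_{x\in U}|t_x|$. We claim that $r<1$.

Suppose that $r\ge1$, and choose $x$ with $|t_x|=r$. The two terms on the left of (E3) have the same sign. By Bernoulli's inequality, the left-hand side has absolute value
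\[
r+\frac{r^N}{k}\;\ge\;1+\frac{(r^n)^k}{k}\;\ge\;1+\frac{1+k(r^n-1)}{k}\;>\;r^n.
\]
For the right-hand side, write $\|a\|=|a|+|1-a|=\max(1,|2a-1|)$ for real $a$. We have $\|ab\|\le\|a\|\,\|b\|$, because
\[
1-ab=a(1-b)+(1-a)b+(1-a)(1-b).
\]
Now $\|c\|=1$, while $\|1-f(y)\|$ is $1$ for $y\notin U$ and at most $r$ for $y\in U$. Hence
\[
|2c\,\pi_f(x)-1|\;\le\;\|c\,\pi_f(x)\|\;\le\;r^n,
\]
a contradiction.

So $r<1$. This gives $0<f(x)<1$ on $U$, and (E3) gives $|f(x)-c\,\pi_f(x)|=|t_x|^N/(2k)<1/(2k)$.
\end{proof}

We can now prove both parts of \cite[Theorem~4.5]{GR}.

\begin{theorem}[Gabbay and Rodrigues]\label{main}
Let $\lambda$ be a complete labelling of a finite network $\langle S,R\rangle$, with set of undecided nodes $U$, and let $\varepsilon>0$.
\begin{enumerate}
\item There is a Method 1 probability $P_f$ such that $\lambda(f)=\lambda$ and
\[
\Big|P_f(x)-P_f\Big(\bigwedge_{y\in\Att(x)}\neg y\Big)\Big|<\varepsilon\qquad\text{for all }x\in S.
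\]
\item Such an $f$ can also be obtained from exact equations.

{\bf Case 1.} If $\lambda$ is preferred, then (E2) has a solution $f:S\to[0,1]$ with $\lambda(f)=\lambda$.

{\bf Case 2.} Whether or not $\lambda$ is preferred, let $0<u<\min(1,\varepsilon)$. The equations
\[
f(x)=(1-u)\prod_{y\in\Att(x)\cap U}(1-f(y))\qquad(x\in U) \tag{E4}
\]
have a solution in $[0,1]^U$. Every such solution, extended by $1$ on the $\inc$ nodes and $0$ on the $\exc$ nodes, satisfies item 1.
\end{enumerate}
\end{theorem}

\begin{proof}
Any $f$ which is $1$ on the $\inc$ nodes and $0$ on the $\exc$ nodes has error zero outside $U$. Indeed, all attackers of an $\inc$ node have value $0$, and some attacker of an $\exc$ node has value $1$. So item 1 is Lemma~\ref{key} with $c=1$ and $k\ge1/\varepsilon$.

For item 2, fix $c$, let $k\to\infty$ in Lemma~\ref{key}, and take a convergent subsequence in $[0,1]^S$. Its limit $f$ keeps the values $0$ and $1$ outside $U$, and satisfies $f(x)=c\,\pi_f(x)$ on $U$.

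\medskip\noindent{\bf Case 1.} Take $c=1$. Then $f$ solves (E2) on all of $S$. A product of numbers in $[0,1]$ is $1$ exactly when all factors are $1$, and is $0$ exactly when some factor is $0$. So $\lambda(f)$ is complete. It keeps the $\inc$ and $\exc$ labels of the preferred labelling $\lambda$, and hence equals $\lambda$.

\medskip\noindent{\bf Case 2.} Take $c=1-u$. The attackers of a node $x\in U$ are either in $U$ or $\exc$, so the product in (E4) is $\pi_f(x)$, and our limit solves (E4). Any solution in $[0,1]^U$ has all its values at most $1-u<1$. All factors in (E4) are then positive, so the values are positive too. Thus the extended function has $\lambda(f)=\lambda$, and its error at $x\in U$ is $u\,\pi_f(x)\le u<\varepsilon$.
\end{proof}

\begin{remark}
In \cite{GR}, Case 2 is phrased in terms of a network. The nodes of $U$ keep the attacks among themselves and are all attacked by one new node, which is in turn attacked by $m\ge1$ new self-attacking nodes. The new nodes are undecided in every complete labelling. So no node can be $\inc$, hence none can be $\exc$, and the only complete labelling is the all-undecided one.

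In this network, \eqinv\ gives the self-attacking nodes the value $\frac12$ and the other new node the value $u=2^{-m}$. The remaining equations are exactly (E4). The probability $P_f$ gives $0$ to any model which contradicts an $\inc$ or $\exc$ label. To any other model it gives the product over $x\in U$ of $f(x)$ or $1-f(x)$, according as $x$ is true or false. This is the distribution $P_\lambda$ of \cite{GR}.
\end{remark}

\section{Comparison with the literature}

The closest work is the original proof \cite[Section~4]{GR}, which is the only earlier proof of the theorem that we know. It enlarges the network so that the undecided nodes are forced to stay undecided, solves the equations of the enlarged network, and transfers the probability back by a calculation on models. It takes from \cite{G} the existence of solutions and their relation to complete and preferred labellings. Proofs of that relation can also be found in \cite[Theorems~1.1 and~1.2]{GR2}, where existence rests on Brouwer's fixed point theorem.

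In our proof, item 1 comes from the single system (E3). It needs no enlarged network, no distinction between preferred and other labellings, and no limit. The one inequality $r<1$ shows both that the undecided nodes stay undecided and that the error is small. In item 2, the factor $1-u$ is due to \cite{GR}, and the maximality argument of Case 1 is that of \cite{G,GR2}. Fixing the decided values in advance also comes from these papers.

A reader who grants Brouwer's theorem can use it to solve $f=c\,\pi_f$ on $U$, and go directly to the two cases of item 2. This only moves the difficulty into the citation, as the next remark shows.

\begin{remark}
Item 1 of Theorem~\ref{main} implies Brouwer's theorem for $[0,1]^d$. We use the following result of von Neumann and Jewett \cite{Je}: the functions built from the coordinates and the constant $\frac12$ by the operations $1-g$ and $gh$ are uniformly dense in the continuous functions $[0,1]^d\to[0,1]$. By compactness, it is then enough to find a fixed point of a map $G=(G_1,\ldots,G_d)$ whose components are such expressions.

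Take a node $z_i$ for each coordinate and a self-attacking node for $\frac12$. Represent $1-g$ by a new node attacked only by the node for $g$. Represent $gh$ by a new node attacked only by two new nodes for $1-g$ and $1-h$. Finally, let $z_i$ be attacked only by a node for $1-G_i$. Every node has an attacker, so the all-undecided labelling is complete. Item 1 and compactness give a solution of (E2). In this solution the node for each expression $g$ has the value $g(z)$, and so $z=G(z)$.
\end{remark}

The use of odd degree in place of topology is an old idea. Behrend \cite{Be} and Lang \cite{La} proved that $n$ real forms of odd degree in $n+1$ variables have a common non-trivial real zero. Lemma~\ref{odd} follows from this by homogenising. The same result yields the Borsuk--Ulam theorem, and hence Brouwer's; see Sjogren \cite{Sj} for an account of this route and of the work of Knebusch, Arason and Pfister. B\"ottger and Storch \cite{BS} study real solutions through finite algebras in much greater generality. We claim no novelty for Lemma~\ref{odd}. Our contribution is the system (E3) with the estimate in Lemma~\ref{key}, which we have not seen elsewhere. They make this easy case of the algebraic theory sufficient.

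Let us finally compare with the semantic method. There, (E1) can be satisfied exactly for every complete labelling, by the construction in \cite[Theorem~3.12]{GR}, which follows an idea of Thimm \cite{Th}. Give probability $\frac12$ to the model whose true atoms are the $\inc$ nodes, and a further $\frac12$ to the model whose true atoms are the $\inc$ and $\und$ nodes. The formula $\bigwedge_{y\in\Att(x)}\neg y$ holds in both models if $x$ is $\inc$, in neither if $x$ is $\exc$, and only in the first if $x$ is $\und$. So both sides of (E1) are $1$, $0$ or $\frac12$, respectively. The difficulty of Theorem~\ref{main} thus comes from requiring independence.

\section{Conclusions}

Independence turns the attack equations of a finite network into polynomial equations. We added an odd power to each of them, obtained a real solution by counting dimensions, and located the solution with Bernoulli's inequality. This proves the approximation theorem for every complete labelling directly. The exact solutions for preferred labellings and for the enlarged network of \cite{GR} are limits of the same construction.

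\end{document}
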